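# LOCALLY UNIFORMLY CONTINUOUS PSEUDOMONOTONE MAPPINGS ON BIDUALS: THE SCHUR PROPERTY AND VARIATIONAL INEQUALITIES ON NONCOMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existence theorems for variational inequalities with an operator from $X^{**}$ to $X^*$ combine pseudomonotonicity, complete continuity and weak\* compactness. We ask when the first property forces the second and allows the third to be weakened. We prove that every locally uniformly continuous monotone mapping $T:X^{**}\to X^*$ is weak\*-to-norm continuous on bounded sets if and only if $X^*$ has the Schur property. In that case the same continuity holds for $T/\|T\|$ when $T$ is locally uniformly continuous, pseudomonotone and without zeros. The main tool is an estimate for $\ell_1$-sequences in the range, valid in every Banach space. If $X^*$ is weakly sequentially complete, we deduce that the variational inequalities of these everywhere defined mappings are solvable on every nonempty convex weak\* countably compact set. This fails for merely continuous monotone mappings on each such set that is not weak\* compact.

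**Key words:** *mixed variational inequalities, pseudomonotone mappings, complete continuity, Schur property, countable compactness, nonreflexive Banach spaces*

**Mathematics Subject Classification:** *47H05, 47J20, 49J40, 46B20*

## 1 Introduction

In a nonreflexive Banach space $X$, a variational inequality on a bounded closed convex set may have no solution even when the operator is constant. One remedy is to place the constraint set $K$ in $X^{**}$ while keeping the values of the operator in $X^*$, so that weak\* compactness becomes available.

In 1995, Chang, Lee and Chen [6] used this setting for monotone operators. Chen [7] then treated operators of two variables that are monotone in one variable and completely continuous, that is, weak\*-to-norm continuous, in the other. Fang and Huang [9] passed to variational-like inequalities, and Ceng, Ansari and Yao [5, Section 3] to mixed problems with compositely semi-pseudomonotone multifunctions. In [5, Definition 3.1], pseudomonotonicity and complete continuity are separate hypotheses, and the existence proof draws on weak\* compactness. However, a pseudomonotone mapping that is defined on an open subset of $X^{**}$ and takes its values in $X^*$ is a rather special object. This suggests the following question.

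*For which $X$ is such a mapping automatically completely continuous, up to a positive factor? Can weak\* compactness of $K$ then be weakened?*

The closest results that we know concern gradients and linear operators. Orihuela and Ruiz Galán [15] and Saint Raymond [17] proved variational forms of James' theorem, which give weak compactness for gradients of convex functions with values in a predual. Weak\* versions for certain spaces appear in [4]. Hájek [13] showed that a locally uniformly continuous derivative of a function on $c_0$ is locally compact. In the negative direction, Bauschke, Borwein, Wang and Yao [2] studied monotone linear operators from $\ell_1$ to $c_0$ that are not weakly compact.

In this paper we answer the question for locally uniformly continuous mappings, a class that includes all locally Lipschitz and all $C^1$ mappings. No potential is assumed. Section 2 shows that, for every $X$, if such a mapping $T:X^{**}\to X^*$ is pseudomonotone and has no zeros, then $T/\|T\|$ sends bounded sets to sets without $\ell_1$-sequences. It follows that automatic complete continuity of the monotone mappings in this class characterizes the Schur property of $X^*$. A local form characterizes the strong Schur property. Section 3 gives existence theorems on sets that are not weak\* compact, for weakly sequentially complete $X^*$, and shows that ordinary continuity would not suffice. We treat only the kernel $\eta(y,x)=y-x$ of [5].

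Throughout the paper all spaces are real. The proofs use only that $X^{**}$ is the dual of $X^*$, so we work with an arbitrary Banach space $Y$ and mappings from $Y^*$ to $Y$. The setting of [5] is $Y=X^*$. We write $\langle w,x\rangle$ for the pairing of $w\in Y$ with $x\in Y^*$, and $B_\rho$ for the closed ball of $Y^*$ with centre $0$ and radius $\rho$.

## 2 Complete Continuity of Pseudomonotone Mappings in Dual Banach Spaces

In this section $E$ is a norm closed subspace of $Y^*$ that separates the points of $Y$, and $U$ is an open subset of $E$. Except in Theorem 2.12, only $E=Y^*$ is needed. We begin with the definitions and known results that we use.

**Definition 2.1.** Let $D\subseteq Y^*$. A mapping $T:D\to Y$ is called

(i) *monotone* if $\langle Ty-Tx,y-x\rangle\ge0$ for all $x,y\in D$;

(ii) *pseudomonotone* if, for all $x,y\in D$, $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$;

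(iii) *locally uniformly continuous* if each point has a norm neighbourhood in $D$ on which $T$ is uniformly continuous for the norms;

(iv) *completely continuous* on a bounded set $B\subseteq D$ if $T|_B$ is continuous from the weak\* topology to the norm topology.

If $T$ has no zeros, its *direction* is $\widehat Tx=Tx/\|Tx\|$.

Pseudomonotonicity is preserved under multiplication by any positive function. For a pseudomonotone mapping we can therefore expect compactness only of the direction.

**Definition 2.2.** A bounded sequence $(w_n)$ in $Y$ has *lower $\ell_1$-estimate* $\delta>0$ if $\|\sum a_nw_n\|\ge\delta\sum|a_n|$ for all finitely supported scalar sequences $(a_n)$. A bounded set is *weakly precompact* if each sequence in it has a weakly Cauchy subsequence.

The space $Y$ has the *Schur property* if its weakly null sequences are norm null. It has the *strong Schur property* (see [3]) if there is $c>0$ such that, for every $\theta>0$, every bounded sequence with mutual distances at least $\theta$ has a subsequence with lower $\ell_1$-estimate $c\theta$.

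A dual space $X^*$ has the Schur property exactly when $X$ has the Dunford–Pettis property and contains no copy of $\ell_1$; see [8].

**Lemma 2.3 (Rosenthal [16]).** (a) *Every bounded sequence in a Banach space has a subsequence that is weakly Cauchy or has a lower $\ell_1$-estimate.*

(b) *Let $A_n,A_n'$ be disjoint subsets of a set, for each $n$. After passing to a subsequence, one of the following holds: no point lies in infinitely many $A_n$ and in infinitely many $A_n'$; or $\bigcap_{n\in I}A_n\cap\bigcap_{n\in I'}A_n'\neq\emptyset$ for all disjoint finite sets $I,I'$.*

**Remark 2.4.** Monotone mappings reduce to pseudomonotone mappings without zeros. Let $T$ be monotone and locally uniformly continuous, and put $T^\sharp(s,x)=(1,Tx)$. This mapping goes from a subset of $\mathbb R\oplus_\infty Y^*$ to the predual $\mathbb R\oplus_1Y$. It is monotone and locally uniformly continuous, and it has no zeros. Its direction is $(1,Tx)/(1+\|Tx\|)$. If this direction is completely continuous on a ball, then so is $T$, as one sees on dividing by the first coordinate.

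We now prove three auxiliary results.

**Lemma 2.5.** *Let $(w_n)$ have lower $\ell_1$-estimate $\delta$, let $0<\delta'<\delta$, and let $F\subseteq Y$ be a finite-dimensional subspace. There is $N$ such that*
$$\Big\|v+\sum_{n\ge N}a_nw_n\Big\|\ge\delta'\sum_{n\ge N}|a_n|$$
*for all $v\in F$ and all finitely supported $(a_n)$.*

*Proof.* Otherwise there are $v_k\in F$ and successive blocks $u_k=\sum_n a^k_nw_n$ with $\sum_n|a_n^k|=1$ and $\|v_k+u_k\|<\delta'$. The sequence $(v_k)$ is bounded, so $\|v_k-v_l\|<2(\delta-\delta')$ for some $k\ne l$. Then $2\delta\le\|u_k-u_l\|<2\delta$, which is impossible. □

**Lemma 2.6.** *Let $T:U\to Y$ be norm continuous, pseudomonotone and without zeros. If $B\subseteq U$ is bounded and $\widehat T(B)$ is relatively norm compact, then $\widehat T$ is completely continuous on $B$.*

*Proof.* Let a net $(x_i)$ in $B$ converge weak\* to $x\in B$, and suppose that $\widehat Tx_i\to w$ in norm. It suffices to show that $w=\widehat Tx$.

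Take $b\in E$ with $\langle w,b\rangle>0$, and let $s>0$ be small. Then $\langle\widehat Tx_i,x+sb-x_i\rangle\to s\langle w,b\rangle>0$. Hence $\langle T(x+sb),x+sb-x_i\rangle\ge0$ eventually. Passing to the limit in $i$ and then letting $s\to0^+$, we get $\langle Tx,b\rangle\ge0$. Thus $Tx$ is a nonnegative multiple of $w$. Since $Tx\neq0$ and $\|w\|=1$, we have $w=\widehat Tx$. □

The next lemma is the only place where uniform continuity enters. It allows us to move a point $y$ by a signed average while keeping the inequality $\langle Ty,x-y\rangle>0$. The permitted length of the move does not depend on how small the left-hand side is.

**Lemma 2.7.** *Let $T:U\to Y$ be locally uniformly continuous, pseudomonotone and without zeros. There is a continuous function $r:U\to(0,\infty)$ with the following property.*

*Let $y\in U$, and let $C\subseteq E$ be nonempty and bounded with $\inf_{x\in C}\langle Ty,x-y\rangle>0$. Then there exist $m\in\mathbb N$, $\gamma>0$ and a mapping $Q:C\to Y$ such that, for any $e_1,\dots,e_m\in E$ of norm at most $r(y)$, there is $\varepsilon\in\{-1,1\}^m$ for which*
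$$y'=y+\frac1m\sum_{j=1}^m\varepsilon_je_j$$
*belongs to $U$ and satisfies*
$$\langle Ty',x-y'\rangle>0\quad\text{for every }x\in C\text{ with }\max_j|\langle Qx,e_j\rangle|\le\gamma. \tag{2.1}$$

*Proof.* Call $s\in(0,1]$ *good* for $y$ if the closed ball of $E$ with centre $y$ and radius $s$ lies in $U$, $T$ is uniformly continuous on this ball, and some $d\in E$ satisfies $\langle Tv,d\rangle\ge1$ for all $v$ in it. Good radii exist because $Ty\neq0$. Let $2r(y)$ be their supremum. If $s$ is good for $y$ and $\|y-z\|<s$, then $s-\|y-z\|$ is good for $z$. Hence $r$ is Lipschitz.

Fix $y$ and $C$. The radius $r=r(y)$ is good. Let $d$ be a corresponding vector, and let $\omega$ be the modulus of continuity of $T$ on the corresponding ball. Choose $\kappa,a>0$ so small that the vectors $b_x=x-y-\kappa d$ satisfy $\langle Ty,b_x\rangle\ge2a$ for all $x\in C$. These vectors form a bounded set and $T$ is continuous at $y$. So there is $\tau>0$ such that
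$$q_x:=y-\tau b_x\in U,\qquad\langle Tq_x,b_x\rangle\ge a,\qquad\forall x\in C.$$
Put $Qx=Tq_x$ and $\gamma=\tau a$, and choose $m$ with
$$(1+1/\tau)\,r\,\omega(r/m)<\kappa. \tag{2.2}$$

Given $e_1,\dots,e_m$, let $h_\varepsilon=\frac1m\sum_j\varepsilon_je_j$ and $h_\varepsilon^j=h_\varepsilon-\varepsilon_je_j/m$. All these vectors have norm at most $r$, and $h^j_\varepsilon$ does not depend on $\varepsilon_j$. Writing $\mathbb E$ for the average over all $\varepsilon$, we obtain
$$\mathbb E\langle T(y+h_\varepsilon),h_\varepsilon\rangle=\frac1m\sum_{j=1}^m\mathbb E\,\varepsilon_j\langle T(y+h_\varepsilon)-T(y+h^j_\varepsilon),e_j\rangle\le r\,\omega(r/m).$$
Thus for some $\varepsilon$ the vectors $h=h_\varepsilon$ and $y'=y+h$ satisfy
$$\langle Ty',h\rangle\le r\,\omega(r/m). \tag{2.3}$$

Let $x$ be as in (2.1). Then
$$\langle Tq_x,y'-q_x\rangle=\langle Qx,h\rangle+\tau\langle Tq_x,b_x\rangle\ge-\gamma+\tau a=0.$$
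Pseudomonotonicity gives $\langle Ty',h+\tau b_x\rangle\ge0$. Since $x-y'=b_x+\kappa d-h$, it follows from (2.2) and (2.3) that
$$\langle Ty',x-y'\rangle\ge\kappa-(1+1/\tau)\langle Ty',h\rangle>0. \qquad\square$$

We can now prove the basic estimate. The idea of taking successive small steps in directions that keep increasing a rough function comes from Leach and Whitfield [14]. Their argument controls the values of a smooth function along the steps. We have no such function, and Lemma 2.7 takes its place.

**Theorem 2.8.** *Let $0<\rho<R<\infty$, let $U$ be the open ball of $Y^*$ with centre $0$ and radius $R$, and let $T:U\to Y$ be locally uniformly continuous, pseudomonotone and without zeros. Suppose that $x_n\in B_\rho$ and that the sequence $w_n=\widehat Tx_n$ has lower $\ell_1$-estimate $\delta$. Then*
$$\delta(R-\rho)\le2\rho\Delta,\qquad\text{where }\Delta=\sup_{n,k}\|w_n-w_k\|. \tag{2.4}$$

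*Proof.* Suppose that (2.4) fails. Choose $\delta'\in(0,\delta)$ and $\sigma>0$ with
$$\rho+\sigma+(2\rho\Delta+\sigma)/\delta'<R. \tag{2.5}$$
Call $(y,M)$ a *state* if $y\in U$, $M\subseteq\mathbb N$ is infinite, the limits
$$a(y,M)=\lim_{n\in M}\langle Ty,x_n-y\rangle,\qquad p(y,M)=\lim_{n\in M}\langle w_n,y-x_n\rangle$$
exist, and $a(y,M)>0$. For a state, pseudomonotonicity gives $\langle w_n,x_n-y\rangle\ge0$ for large $n\in M$. Hence
$$p(y,M)\le0\quad\text{for every state}. \tag{2.6}$$

First we construct an initial state. Let $x\in B_\rho$ be a weak\* cluster point of $(x_n)$. Since $Tx\ne0$ and $T$ is continuous, there is $d\in Y^*$ with $\|d\|\le\sigma$ and $\langle T(x-d),d\rangle>0$. Put $y_0=x-d$. Choose an infinite set $M_0$ along which $\langle Ty_0,x_n-x\rangle\to0$, $\langle w_1,x_n-x\rangle\to0$, and $\langle w_n,y_0-x_n\rangle$ converges. Then $(y_0,M_0)$ is a state. The identity
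$$\langle w_n,y_0-x_n\rangle=\langle w_n-w_1,x-x_n\rangle+\langle w_1,x-x_n\rangle-\langle w_n,d\rangle$$
yields
$$p(y_0,M_0)\ge-2\rho\Delta-\sigma. \tag{2.7}$$

Second, we claim that for every state $(y,M)$ there is a state $(y',M')$ with
$$\|y'-y\|\le r(y),\qquad p(y',M')=p(y,M)+\delta'r(y). \tag{2.8}$$
Apply Lemma 2.7 to
$$C=\{z\in B_\rho:\langle Ty,z-y\rangle=a(y,M)\}$$
to obtain $m$, $\gamma$ and $Q$. Split $M$ into $2^m$ infinite sets $M_\varepsilon$, indexed by $\varepsilon\in\{-1,1\}^m$. Let $x^\varepsilon$ be a weak\* cluster point of $(x_n)_{n\in M_\varepsilon}$. Each $x^\varepsilon$ lies in $C$.

Let $F\subseteq Y$ be the span of the vectors $Qx^\varepsilon$, and take $N$ from Lemma 2.5. By the Hahn–Banach theorem there are $e_1,\dots,e_m\in Y^*$, of norm at most $r(y)$, that vanish on $F$ and satisfy
$$\langle w_n,e_j\rangle=\delta'r(y)\,\varepsilon_j\qquad\text{for all }\varepsilon\text{ and all }n\in M_\varepsilon,\ n\ge N.$$
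Let $\varepsilon$ and $y'$ be given by Lemma 2.7. Then $\langle Ty',x^\varepsilon-y'\rangle>0$, and $\langle w_n,y'-y\rangle=\delta'r(y)$ for $n\in M_\varepsilon$, $n\ge N$. Choose an infinite $M'\subseteq M_\varepsilon$ along which $\langle Ty',x_n-x^\varepsilon\rangle\to0$. Then $(y',M')$ is a state satisfying (2.8).

Finally, iterate (2.8) from $(y_0,M_0)$ to obtain states $(y_k,M_k)$. By (2.6) and (2.7),
$$\sum_k\|y_{k+1}-y_k\|\le\sum_kr(y_k)\le(2\rho\Delta+\sigma)/\delta'.$$
By (2.5), the sequence $(y_k)$ converges in norm to a point $y_\infty\in U$. But then $r(y_k)\to r(y_\infty)>0$, which contradicts the convergence of the series. □

**Theorem 2.9.** *Let $Y$ be any Banach space, let $T:Y^*\to Y$ be locally uniformly continuous, and let $B\subseteq Y^*$ be bounded.*

(a) *If $T$ is pseudomonotone and has no zeros, then $\widehat T(B)$ is weakly precompact.*

(b) *If $T$ is monotone, then $\{Tx/(1+\|Tx\|):x\in B\}$ is weakly precompact.*

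*Proof.* In case (a), inequality (2.4) is available for arbitrarily large $R$. So no sequence in $\widehat T(B)$ has a lower $\ell_1$-estimate, and Lemma 2.3(a) applies. Part (b) follows by applying (a) to $T^\sharp$. □

**Theorem 2.10.** *For a Banach space $Y$ the following are equivalent:*

(i) *$Y$ has the Schur property;*

(ii) *every locally uniformly continuous monotone $T:Y^*\to Y$ is completely continuous on bounded sets;*

(iii) *every monotone $T:Y^*\to Y$ of class $C^\infty$ is completely continuous on $B_1$.*

*If these conditions hold and $T:Y^*\to Y$ is locally uniformly continuous, pseudomonotone and without zeros, then $\widehat T$ is completely continuous on bounded sets.*

*Proof.* In a Schur space, weakly Cauchy sequences converge in norm. Hence (i), Theorem 2.9(a) and Lemma 2.6 give the last assertion. Since $\mathbb R\oplus_1Y$ is again a Schur space, Remark 2.4 then gives (ii). Clearly (ii) implies (iii).

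Suppose that (i) fails, and take a weakly null sequence of unit vectors $z_n$. Put $\rho=1$; we keep the letter for the next proof. Let $\varphi\in C^\infty(\mathbb R)$ be nondecreasing, with $\varphi=0$ on $(-\infty,\rho/2]$ and $\varphi(\rho)=1$. Define
$$Tx=\sum_n\varphi(\langle z_n,x\rangle)\,z_n. \tag{2.9}$$
Near any point $x$ with $\limsup_n\langle z_n,x\rangle<\rho/2$, only finitely many terms are nonzero. Here this applies to every $x$, so $T$ is of class $C^\infty$. Each term is monotone.

Choose $x_n\in B_\rho$ with $\langle z_n,x_n\rangle=\rho$, and let $x$ be a weak\* cluster point of $(x_n)$. For large $n$ we have $\langle z_n,x\rangle\le\rho/2$. Keeping only the $n$th term of the sum, we get
$$\langle Tx_n-Tx,x_n-x\rangle\ge\rho/2.$$
Thus $\|Tx_n-Tx\|\ge1/4$ for all large $n$, and $T$ is not completely continuous on $B_\rho$. □

For mappings defined only on a ball, the corresponding condition is the strong Schur property.

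**Theorem 2.11.** *Let $U$ be the open unit ball of $Y^*$. The following are equivalent:*

(i) *$Y$ has the strong Schur property;*

(ii) *there is $\rho\in(0,1)$ such that every locally uniformly continuous monotone $T:U\to Y$ is completely continuous on $B_\rho$.*

*If (i) holds with constant $c$, and $T:U\to Y$ is locally uniformly continuous, pseudomonotone and without zeros, then $\widehat T$ is completely continuous on $B_\rho$ for $0<\rho<c/(4+c)$.*

*Proof.* We start with the last assertion. If $\widehat T(B_\rho)$ is not relatively compact, it contains a sequence whose mutual distances are bounded away from zero. By Ramsey's theorem we may assume that they all lie in $[\theta,2\theta]$ for some $\theta>0$. A subsequence has lower $\ell_1$-estimate $c\theta$, and (2.4) gives $c(1-\rho)\le4\rho$. This is excluded by the choice of $\rho$, so Lemma 2.6 applies.

If $Y$ satisfies (i) with constant $c$, then $\mathbb R\oplus_1Y$ does so with constant $c/2$: pass to a subsequence whose first coordinates converge. Hence (ii) follows from Remark 2.4.

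Suppose that (i) fails. Let $\rho\in(0,1)$ and $h=\rho/8$. There is a bounded sequence $(w_n)$ with mutual distances at least $1$, no subsequence of which has lower $\ell_1$-estimate $h/2$. For each of the finitely many integers $k$ with $|kh|\le\sup_n\|w_n\|$, apply Lemma 2.3(b), successively, to
$$A_n=\{x\in B_1:\langle w_n,x\rangle>(k+1)h\},\qquad A'_n=\{x\in B_1:\langle w_n,x\rangle<kh\}.$$
The second alternative cannot occur. Indeed, it would provide, for any finitely supported $(a_n)$, points $x,x'\in B_1$ with $\langle\sum a_nw_n,x-x'\rangle\ge h\sum|a_n|$.

We therefore obtain a subsequence with
$$\limsup_n\langle w_n,x\rangle-\liminf_n\langle w_n,x\rangle\le2h,\qquad\forall x\in B_1.$$
The unit vectors $z_n=(w_{2n}-w_{2n+1})/\|w_{2n}-w_{2n+1}\|$ satisfy $\limsup_n|\langle z_n,x\rangle|\le\rho/4$ on $B_1$. As in the preceding proof, (2.9) defines a monotone $C^\infty$ mapping on $U$ that is not completely continuous on $B_\rho$. □

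For $X=c_0(\Gamma)$ every radius below $1$ works. Let $\ell_\infty^c(\Gamma)$ denote the closed subspace of $\ell_\infty(\Gamma)$ consisting of the countably supported vectors.

**Theorem 2.12.** *Let $E=\ell_\infty(\Gamma)$ or $E=\ell^c_\infty(\Gamma)$, let $U$ be the open unit ball of $E$, and let $0<\rho<1$. Let $T:U\to\ell_1(\Gamma)$ be locally uniformly continuous.*

(a) *If $T$ is pseudomonotone and has no zeros, then $\widehat T(B_\rho\cap E)$ is relatively norm compact, and $\widehat T$ is completely continuous on $B_\rho\cap E$.*

(b) *If $T$ is monotone, then $T$ is completely continuous on $B_\rho\cap E$.*

*Proof.* By Lemma 2.6 and Remark 2.4, it suffices to prove the compactness in (a). Note that $E$ contains the weak\* cluster points of its bounded sequences.

Suppose that $x_n\in B_\rho\cap E$ and that $w_n=\widehat Tx_n$ has no norm convergent subsequence. Put $\sigma=(1-\rho)/3$. After passing to a subsequence, $(w_n)$ converges coordinatewise to some $v$ with $\|v\|\le1$, and $\|w_n-v\|\to c>0$. After a further passage, there are disjoint finite sets $F_n\subseteq\Gamma$ with
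$$\|(w_n-v)\mathbf 1_{\Gamma\setminus F_n}\|\to0,\qquad\|v\mathbf 1_{\bigcup_nF_n}\|<\sigma c/4.$$

Let $x$ be a weak\* cluster point of $(x_n)$. Choose $d\in E$ with $\|d\|\le\min\{\sigma,\sigma c/4\}$ and $\langle T(x-d),d\rangle>0$, and put $y_0=x-d$. Choose an infinite set $M_0$ along which $\langle Ty_0,x_n-x\rangle\to0$ and $\langle v,x_n-x\rangle\to0$. Set
$$k_n=\big((\rho+\sigma)\operatorname{sgn}(w_n-v)-y_0\big)\mathbf 1_{F_n},$$
so that $\|k_n\|\le2$.

In this proof a *state* is a triple $(y,M,s)$, with $M\subseteq M_0$ infinite and $s\in[0,1]$, such that
$$y=y_0+\sum_na_nk_n\ \text{ coordinatewise},\qquad-\sigma/2\le a_n\le1,\qquad a_n=s\ \text{ for }n\in M,$$
and such that $\lim_{n\in M}\langle Ty,x_n-y\rangle$ exists and is positive. Every $y$ of this form has norm at most $\rho+2\sigma<1$. The triple $(y_0,M_0,0)$ is a state.

No state has $s=1$. Indeed, in that case $y=(\rho+\sigma)\operatorname{sgn}(w_n-v)$ on $F_n$ for $n\in M$. Therefore
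$$\liminf_{n\in M}\langle w_n-v,y-x_n\rangle\ge\sigma c,\qquad\lim_{n\in M}\langle v,y-x_n\rangle=\langle v,y-x\rangle\ge-3\sigma c/4.$$
So $\langle w_n,y-x_n\rangle$ and $\langle Ty,x_n-y\rangle$ would both be positive for large $n\in M$, contrary to pseudomonotonicity.

Given a state $(y,M,s)$, put $t=\min\{r(y)/2,\sigma/2,1-s\}$. Choose $C\subseteq B_\rho\cap E$, $m$, $\gamma$, $Q$, $M_\varepsilon$ and $x^\varepsilon$ as in the proof of (2.8), and define
$$e_j=t\sum_\varepsilon\varepsilon_j\sum_{n\in M_\varepsilon,\ n\ge N}k_n.$$
Then $e_j\in E$ and $\|e_j\|\le2t\le r(y)$. The finitely many vectors $Qx^\varepsilon$ lie in $\ell_1(\Gamma)$, so for large $N$ we have $|\langle Qx^\varepsilon,e_j\rangle|\le\gamma$ for all $\varepsilon$ and $j$.

Let $\varepsilon$ and $y'$ be given by Lemma 2.7. In passing from $y$ to $y'$, only the coefficients $a_n$ with $n\in M$ change, and each changes by at most $t$. Those with $n\in M_\varepsilon$, $n\ge N$, increase by exactly $t$. Since $\langle Ty',x^\varepsilon-y'\rangle>0$, there is an infinite $M'\subseteq M_\varepsilon$ such that $(y',M',s+t)$ is a state. Moreover $\|y'-y\|\le2t$. As $s+t\ne1$, we must have $t=\frac12\min\{r(y),\sigma\}$.

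Iteration gives points $y_k$ and steps $t_k$ with $\sum t_k\le1$. Hence $(y_k)$ converges in norm to a point of $U$. Then $t_k=\frac12\min\{r(y_k),\sigma\}$ has a positive limit, a contradiction. □

**Remark 2.13.** The assertions about $\widehat T$ extend to multifunctions. Let $T:U\to2^Y$ have nonempty closed bounded values not containing $0$, and let it be locally uniformly continuous for the Hausdorff metric $\widetilde H$ used in [5]. Suppose that $\langle w,y-x\rangle\ge0$ for some $w\in T(x)$ implies $\langle u,y-x\rangle\ge0$ for all $u\in T(y)$.

If $w,w'\in T(x)$, $b\in E$ and $\langle w,b\rangle\ge0$, then $\langle u,b\rangle\ge0$ for all $u\in T(x+sb)$ and small $s>0$. Letting $s\to0^+$ gives $\langle w',b\rangle\ge0$. So all elements of $T(x)$ have the same direction $\widehat Tx$, an instance of the single-directional property studied in [1]. The mapping $\widehat T$ is pseudomonotone. It is locally uniformly continuous because
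$$\|\widehat Tx-\widehat Ty\|\le2\widetilde H(T(x),T(y))/\operatorname{dist}(0,T(x)).$$

**Remark 2.14.** If $T:Y^*\to Y$ is the gradient of a convex function, then by [15, 17] the conjugate function has weakly compact sublevel sets in $Y$. Theorem 2.9 is a counterpart for mappings without a potential. It is sharp in three respects.

(a) Weak precompactness cannot be replaced by relative weak compactness. The monotone operator $(Tx)_n=x_n+2\sum_{i>n}x_i$ from $\ell_1$ to $c_0$ shows this; see [2, Example 4.1].

(b) The domain $X^{**}$ cannot be replaced by $X$. With $(z_n)$ the unit vector basis of $\ell_1$ and $\rho=1$, formula (2.9) defines a monotone $C^\infty$ mapping from $c_0$ to $\ell_1$ that sends each basis vector to the corresponding basis vector.

(c) Local uniform continuity cannot be replaced by continuity. The mapping $\lambda:\ell_\infty\to\ell_1$ of Lemma 3.6 below acts on the basis vectors in the same way.

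## 3 Mixed Variational Inequalities on Noncompact Sets

In this section $K$ is a nonempty convex subset of $Y^*$, $f:K\to\mathbb R\cup\{+\infty\}$ is proper and convex, and $T$ takes its values in $Y$. We study the *mixed variational inequality problem*
$$\text{(MVIP)}\qquad\begin{cases}\text{Find }\hat x\in K\text{ with }f(\hat x)<+\infty\text{ such that}\\ \langle T\hat x,y-\hat x\rangle+f(y)-f(\hat x)\ge0,\quad\forall y\in K.\end{cases} \tag{3.1}$$
For $Y=X^*$ this is the problem GMVLIP\* of [5] with $A(\zeta,\xi)=\xi$, $V(x)=\{x\}$, $H(x,z)=\{Tx\}$ and $\eta(y,x)=y-x$.

A set is *countably compact* if each sequence in it has a cluster point in it. For $y\in\operatorname{dom}f$ put
$$C_y=\{x\in K:\langle Ty,y-x\rangle+f(y)-f(x)\ge0\}.$$
We need two classical facts. The second is the usual KKM–Minty argument.

**Lemma 3.1 (Grothendieck [12]; see also [10]).** *Let $L$ be a compact Hausdorff space. Every subset of $C(L)$ that is countably compact for the topology of pointwise convergence is compact for that topology.*

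**Lemma 3.2.** *Let $T:K\to Y$ be norm continuous and let $f$ be norm lower semicontinuous on $K$. Suppose that $T$ is monotone, or that $T$ is pseudomonotone and $f=0$. Then the sets $C_y$ have the finite intersection property, and every point common to all of them solves MVIP.*

*Proof.* Let $y_1,\dots,y_k\in\operatorname{dom}f$ and let $P$ be their convex hull. The sets
$$P_i=\{x\in P:\langle Tx,y_i-x\rangle+f(y_i)-f(x)\ge0\}$$
are closed, and $P_i\subseteq C_{y_i}$. By convexity of $f$, each convex combination $\sum t_iy_i$ lies in some $P_i$ with $t_i>0$. The KKM theorem gives $\bigcap_iP_i\ne\emptyset$.

Now let $x$ lie in every $C_y$, so that $f(x)<+\infty$. For $y\in\operatorname{dom}f$ and $y_t=x+t(y-x)$ with $0<t\le1$, the relation $x\in C_{y_t}$ gives $\langle Ty_t,y-x\rangle+f(y)-f(x)\ge0$. It remains to let $t\to0^+$. □

**Theorem 3.3.** *Let $Y$ be weakly sequentially complete, let $K$ be weak\* countably compact, and let $f$ be lower semicontinuous for the relative weak\* topology of $K$. Let $T:Y^*\to Y$ be locally uniformly continuous. Assume one of the following:*

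(i) *$T$ is monotone;*

(ii) *$T$ is pseudomonotone and has no zeros, and $f=0$.*

*Then MVIP has a solution.*

*Proof.* Each $w\in Y$ is bounded on $K$, so $K$ is bounded. By Theorem 2.9, weak sequential completeness and the Eberlein–Šmulian theorem, there is a weakly compact set $W\subseteq Y$ such that every $Ty$, $y\in K$, is a positive multiple of an element of $W$.

By countable compactness, $f$ has a finite lower bound $s_0$. Fix $y_0\in\operatorname{dom}f$. Since $K$ is bounded, $f$ has a finite upper bound $s_1$ on $C_{y_0}$. The set
$$G=\{(x,s)\in K\times[s_0,s_1]:f(x)\le s\}$$
is closed in the product of a countably compact space and a compact interval. It is therefore countably compact.

Let $L$ consist of $W$, with its weak topology, and one isolated point. Let $\pi(x,s)\in C(L)$ be equal to $\langle\cdot,x\rangle$ on $W$ and to $s$ at the isolated point. The mapping $\pi$ is continuous for pointwise convergence, so $\pi(G)$ is compact by Lemma 3.1.

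For $y\in\operatorname{dom}f$, the set
$$G_y=\{(x,s)\in G:\langle Ty,y-x\rangle+f(y)-s\ge0\}$$
is the preimage of a closed subset of $\pi(G)$, by the choice of $W$. If $x\in C_{y_0}\cap C_{y_1}\cap\dots\cap C_{y_k}$, then $(x,f(x))\in G_{y_1}\cap\dots\cap G_{y_k}$. By Lemma 3.2 and the compactness of $\pi(G)$, some $(\hat x,s)$ lies in every $G_y$. Then $\hat x$ lies in every $C_y$, and so it solves MVIP. □

Theorem 3.3 applies, for example, when $Y=X^*$ and $X$ is a space $C(S)$ or $c_0(\Gamma)$. For Schur spaces we can describe the suitable constraint sets exactly.

**Theorem 3.4.** *Let $Y$ have the Schur property, let $K$ be bounded, and let $f=0$. The following are equivalent:*

(i) *MVIP has a solution for every locally uniformly continuous monotone $T:Y^*\to Y$;*

(ii) *for every separable closed subspace $Z\subseteq Y$, the set $K|_Z=\{x|_Z:x\in K\}$ is weak\* compact in $Z^*$.*

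*Proof.* Assume (ii). By Theorem 2.10, $T(K)$ is relatively compact, so it lies in a separable closed subspace $Z$. Each $C_y$ is then the preimage of a closed subset of the compact set $K|_Z$. Lemma 3.2 gives a solution.

Assume (i). Let $(v_n)$ be dense in the unit ball of $Z$, and let $z$ belong to the weak\* closure of $K$. The mapping $Tx=\sum_n2^{-n}\langle v_n,x-z\rangle v_n$ is Lipschitz and monotone. A solution $\hat x$ satisfies
$$0\le\langle T\hat x,z-\hat x\rangle=-\sum_n2^{-n}\langle v_n,\hat x-z\rangle^2,$$
so $\hat x|_Z=z|_Z$. Thus $K|_Z$ is the image of the weak\* closure of $K$, and it is compact. □

For uncountable $\Gamma$, the closed unit ball of $\ell_\infty^c(\Gamma)$ is a proper weak\* dense subset of the unit ball of $c_0(\Gamma)^{**}$. In particular, it is not weak\* compact. On this set the operator need only be defined on $K$, as in [5].

**Theorem 3.5.** *Let $K$ be the closed unit ball of $\ell^c_\infty(\Gamma)$ and let $f=0$. Then MVIP has a solution for every locally uniformly continuous pseudomonotone $T:K\to\ell_1(\Gamma)$.*

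*Proof.* A zero of $T$ is a solution, so suppose that there is none. By Theorem 2.12(a), the image under $\widehat T$ of the open unit ball is separable. Hence there is a countable set $\Gamma_0\subseteq\Gamma$ that supports $Ty$ whenever $y\in K$ and $\|y\|<1$. By continuity it supports $Ty$ for all $y\in K$.

The set $K_0=\{x\in K:\operatorname{supp}x\subseteq\Gamma_0\}$ is weak\* compact, and $x\in C_y$ implies $x\mathbf 1_{\Gamma_0}\in C_y\cap K_0$. By Lemma 3.2, the weak\* closed sets $C_y\cap K_0$ have the finite intersection property. Any common point is a solution. □

It remains to show that neither local uniform continuity nor weak sequential completeness can be dropped from Theorem 3.3. We use the running maximum from Skorokhod's reflection problem [18]. Its monotonicity comes from the triangular matrix behind the examples of Gossez [11] and of [2].

Let $I$ be a well-ordered set and let $g\in\ell_\infty(I)$. With $\sup\emptyset=0$, put
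$$\Lambda_i(g)=\sup_{j\le i}g_j^+,\qquad\lambda_i(g)=\Lambda_i(g)-\sup_{j<i}g_j^+.$$

**Lemma 3.6.** *The mapping $\lambda:\ell_\infty(I)\to\ell_1(I)$ is norm continuous and monotone, and $\langle\lambda(g),g\rangle\ge\frac12\|g^+\|^2$.*

*Proof.* Transfinite induction gives $\sum_{j\le i}\lambda_j(g)=\Lambda_i(g)$. Hence $\|\lambda(g)\|_1=\|g^+\|_\infty$. If $g^n\to g$ uniformly, then $\lambda(g^n)\to\lambda(g)$ coordinatewise and the $\ell_1$-norms converge. This implies convergence in $\ell_1(I)$.

We have $\lambda(g)\ge0$ and $g\le\Lambda(g)$, with $g_i=\Lambda_i(g)$ whenever $\lambda_i(g)>0$. So, for $\nu=\lambda(g)-\lambda(g')$,
$$\langle\nu,g-g'\rangle\ge\langle\nu,\Lambda(g)-\Lambda(g')\rangle=\sum_i\sum_{j\le i}\nu_i\nu_j=\frac12\Big(\sum_i\nu_i\Big)^2+\frac12\sum_i\nu_i^2.$$
This proves monotonicity, and the choice $g'=0$ gives the last assertion. □

**Theorem 3.7.** *Let $Y$ be any Banach space, let $K$ be bounded and norm closed, and let $f$ be norm lower semicontinuous. Then MVIP has a solution for every norm continuous monotone $T:Y^*\to Y$ if and only if the sets $K_s=\{x\in K:f(x)\le s\}$, $s\in\mathbb R$, are all weak\* compact.*

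*Proof.* Extend $f$ by $+\infty$ outside $K$. If all $K_s$ are weak\* compact, then $f$ is weak\* lower semicontinuous. The sets $C_y$ are then weak\* compact, and Lemma 3.2 applies.

Conversely, suppose that some $z\notin K_s$ lies in the weak\* closure of $K_s$. Since $K_s$ is norm closed, $\theta=\operatorname{dist}(z,K_s)>0$. The function $f$ has a continuous affine minorant, and hence a finite lower bound $s_0$ on $K$. Choose $c>0$ with $s_0+c\theta^2/2>s$.

Well-order the unit ball of $Y$ as $(w_i)_{i\in I}$, and put
$$g(x)=(\langle w_i,x-z\rangle)_{i\in I},\qquad Tx=c\sum_i\lambda_i(g(x))\,w_i.$$
By Lemma 3.6, $T:Y^*\to Y$ is norm continuous and monotone, and $\langle Tx,x-z\rangle\ge\frac c2\|x-z\|^2$.

A solution $\hat x$ would satisfy $\langle T\hat x,y-\hat x\rangle+s-f(\hat x)\ge0$ for all $y\in K_s$, and therefore also for $y=z$. This gives
$$f(\hat x)+\tfrac c2\|\hat x-z\|^2\le s.$$
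Then $\hat x\in K_s$ and $s_0+c\theta^2/2\le s$, contrary to the choice of $c$. □

**Example 3.8.** Let $X=\ell_1(\omega_1)$ and $Y=X^*=\ell_\infty(\omega_1)$. For $i<\omega_1$ put $w_i=\mathbf 1_{[0,i]}$, and let
$$K=\bigcup_{i<\omega_1}\{x\in Y^*:x\ge0,\ \langle\mathbf 1,x\rangle=\langle w_i,x\rangle=1\}.$$
This is an increasing union of weak\* compact convex sets, and every countable subset of $K$ lies in one of them. So $K$ is convex and weak\* countably compact.

Put $g(x)=(\langle w_i,x\rangle)_{i<\omega_1}$ and $Tx=\sum_i\lambda_i(g(x))w_i$. The mapping $T:Y^*\to Y$ is monotone. It is Lipschitz, because the $j$th coordinate of $Tx$ equals $\|g(x)^+\|-\sup_{i<j}g_i(x)^+$.

For $x\in K$ we have $\langle Tx,x\rangle\ge1/2$. On the other hand, $Tx$ has countable support. So for large $j$ the evaluation functional $\delta_j\in K$ satisfies $\langle Tx,\delta_j\rangle=0$. Hence MVIP with $f=0$ has no solution.

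**Remark 3.9.** Theorem 3.7 shows that the closedness of $K$ and the lower semicontinuity of $f$ in [5, Theorem 3.2] cannot be understood in the norm sense alone. For the class of all continuous monotone mappings, weak\* compactness of the sublevel sets is the exact condition. Theorems 3.3–3.5 show that, in the spaces considered there, it is no longer necessary for locally uniformly continuous mappings. Example 3.8 shows that weak sequential completeness cannot be omitted from Theorem 3.3; we do not claim that it is necessary for the conclusion.

## References

[1] D. Aussel, Y. García and N. Hadjisavvas, Single-directional property of multivalued maps and variational systems, *SIAM J. Optim.* 20 (2009) 1274–1285.

[2] H.H. Bauschke, J.M. Borwein, X. Wang and L. Yao, Construction of pathological maximally monotone operators on non-reflexive Banach spaces, *Set-Valued Var. Anal.* 20 (2012) 387–415; arXiv:1108.1463.

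[3] J. Bourgain and H.P. Rosenthal, Martingales valued in certain subspaces of $L^1$, *Israel J. Math.* 37 (1980) 54–75.

[4] B. Cascales, J. Orihuela and A. Pérez, One-side James' compactness theorem, arXiv:1508.00496 (2015).

[5] L.-C. Ceng, Q.H. Ansari and J.C. Yao, Generalized mixed variational-like inequalities with compositely pseudomonotone multifunctions, *Pac. J. Optim.* 5 (2009) 477–491.

[6] S.S. Chang, B.S. Lee and Y.Q. Chen, Variational inequalities for monotone operators in nonreflexive Banach spaces, *Appl. Math. Lett.* 8 (1995) 29–34.

[7] Y.Q. Chen, On the semimonotone operator theory and applications, *J. Math. Anal. Appl.* 231 (1999) 177–192.

[8] J. Diestel, A survey of results related to the Dunford–Pettis property, *Contemp. Math.* 2 (1980) 15–60.

[9] Y.P. Fang and N.J. Huang, Variational-like inequalities with generalized monotone mappings in Banach spaces, *J. Optim. Theory Appl.* 118 (2003) 327–338.

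[10] K. Floret, *Weakly Compact Sets*, Lecture Notes in Math. 801, Springer, Berlin, 1980.

[11] J.-P. Gossez, On the range of a coercive maximal monotone operator in a nonreflexive Banach space, *Proc. Amer. Math. Soc.* 35 (1972) 88–92.

[12] A. Grothendieck, Critères de compacité dans les espaces fonctionnels généraux, *Amer. J. Math.* 74 (1952) 168–186.

[13] P. Hájek, Smooth functions on $c_0$, *Israel J. Math.* 104 (1998) 17–27.

[14] E.B. Leach and J.H.M. Whitfield, Differentiable functions and rough norms on Banach spaces, *Proc. Amer. Math. Soc.* 33 (1972) 120–126.

[15] J. Orihuela and M. Ruiz Galán, A coercive James's weak compactness theorem and nonlinear variational problems, *Nonlinear Anal.* 75 (2012) 598–611.

[16] H.P. Rosenthal, A characterization of Banach spaces containing $\ell^1$, *Proc. Nat. Acad. Sci. U.S.A.* 71 (1974) 2411–2413.

[17] J. Saint Raymond, Weak compactness and variational characterization of the convexity, *Mediterr. J. Math.* 10 (2013) 927–940.

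[18] A.V. Skorokhod, Stochastic equations for diffusion processes in a bounded region, *Theory Probab. Appl.* 6 (1961) 264–274.
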